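# A Universal Resolvent for Split Mixed Equilibrium Problems With Multiple Output Sets on Bounded Subsets of Separable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one equilibrium bifunction on $\ell^2$ whose resolvent $T$ has the following property. Every $\nu$-inverse strongly monotone mapping on a bounded subset of a separable real Hilbert space equals $\gamma V^*(I-T)(V\cdot+b)$, where $\gamma>1/\nu$ is prescribed, $V$ is a linear isometry and $b$ is a vector. The representation is exact and preserves solutions. Hence, on bounded sets of such a space, every consistent split mixed equilibrium problem with multiple output sets reduces, together with its Halpern iterates, to a problem with one output set and the fixed resolvent $T$. The strict bound on $\gamma$, the boundedness, the translation and the infinite dimension of the output space are all necessary. We also obtain a convex function, a closed convex set and a nonexpansive mapping with analogous universal properties on bounded sets.

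*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 47A45.

*Key words and phrases.* split mixed equilibrium problem; multiple output sets; resolvent; universal model; inverse strongly monotone mapping.

## 1. Introduction

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set. Given $F:K\times K\to\mathbb R$ and a proper convex function $\psi$ on $K$, the Mixed Equilibrium Problem asks for $x\in K$ with
$$F(x,y)+\psi(y)-\psi(x)\ge0\qquad\forall\,y\in K.$$
Its solution set is written $MEP(F,\psi)$, or $EP(F)$ in the case $\psi=0$ of Blum and Oettli [4]. Split problems, which go back to Censor and Elfving [6], also constrain a linear image of $x$. With bounded linear operators $A_j:H\to H_j$, where $H_0=H$ and $A_0=I$, the Split Mixed Equilibrium Problem (SMEP) with multiple output sets asks for a point of
$$\Gamma=\{x\in H: A_jx\in MEP(F_j,\psi_j),\ j=0,\dots,N\}.\tag{1.1}$$

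Recently, Nkwuda, Oguntuase, Abass and Aphane [12] combined (1.1) with fixed point constraints for multi-valued strictly pseudo-contractive mappings $S_1,\dots,S_m$. They studied the Halpern method
$$\begin{cases}u_n=x_n-E_nx_n,\qquad E_n=\sum_{j=0}^N\theta_{j,n}\gamma_{j,n}A_j^*(I-T_{r_n}^{F_j,\psi_j})A_j,\\ y_n=\beta_0u_n+\sum_{i=1}^m\beta_iz_n^i,\qquad z_n^i\in S_iu_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,\end{cases}\tag{1.2}$$
where $T_r^{F,\psi}$ is the resolvent. We include the index $j=0$, as their proof does.

The first question of [12] is whether SMEP can be solved with just one resolvent. Method (1.2) avoids composing resolvents, but it still uses one for each bifunction. They can be merged by the product space device of Pierra [13] or by the resolvent compositions of Combettes [7]. In both cases the merged resolvent depends on the problem. This suggests taking the question literally.

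**Questions:**

1. Is there one resolvent, chosen before any data are given, that reproduces every problem (1.1) and every iteration (1.2) when only the transfer operator and the step size are changed?
2. If so, can the transfer operator be an isometry, and which restrictions are unavoidable?

Matching solution sets alone is easy. A closed convex subset of a separable space is a countable intersection of half-spaces, so it is an affine preimage of the positive cone of $\ell^2$. That reduction does not preserve the iteration. Matching the operators $E_n$ is harder, since the firmly nonexpansive mappings on the unit ball of $\ell^2$ are not even separable in the uniform norm.

For separable $H$, we answer both questions affirmatively on bounded sets, with affine isometries as transfer operators (Theorems 3.1 and 3.2). Theorem 3.3 identifies four restrictions that cannot be removed.

The closest earlier results known to us concern linear operators, finite-dimensional sets, or norms. Rota [14] proved that every operator of spectral radius less than one on a separable Hilbert space is similar to a restriction of one backward shift. Grząślewicz [10] constructed, for each $d$, a convex set whose sections include all closed convex subsets of the unit ball of $\mathbb R^d$. Kurka [11], building on Argyros and Dodos [1], constructed isometrically universal Banach spaces for classes of spaces with a monotone basis. Our models are nonlinear and exact, the domains may be infinite-dimensional, and the ambient space remains a Hilbert space. Theorem 4.2 is an infinite-dimensional counterpart of Grząślewicz's theorem that also recovers metric projections. Theorem 4.3 is a nonlinear counterpart of Rota's theorem. To our knowledge these results are new.

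Three known ideas enter the proof. We place objects along the branches of a tree, as in [1, 11]. We separate them by extreme points of a ball, in the spirit of [10]. Finally, we average finite-rank projections, as in the construction of quasicentral approximate units [2]. The main new step is to glue all bounded monotone sets with an error that vanishes at their zeros (Lemma 3.2).

## 2. Preliminaries

All spaces are real. We write $X=\ell^2$, $(e_i)$ for its standard basis and $P_i$ for the projection onto the first $i$ coordinates. The closed unit ball $\mathbb B$ of $X$ carries the weak topology, so it is compact and metrizable. A separable Hilbert space is regarded as a closed subspace of $X$.

A mapping $E:C\to H$ is *$\nu$-inverse strongly monotone* ($\nu$-ism), where $\nu>0$, if
$$\langle x-x',Ex-Ex'\rangle\ge\nu\|Ex-Ex'\|^2\qquad\forall\,x,x'\in C.$$
Such a mapping is $1/\nu$-Lipschitz. A mapping $T$ is firmly nonexpansive exactly when $I-T$ is $1$-ism, or equivalently when $2T-I$ is nonexpansive.

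The usual conditions on a bifunction are:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$, the resolvent is
$$T_r^{F,\psi}x=\Big\{w\in K: F(w,y)+\psi(y)-\psi(w)+\tfrac1r\langle y-w,w-x\rangle\ge0\ \ \forall\,y\in K\Big\}.$$
We call $(F,\psi)$ *regular* if every $T_r^{F,\psi}$ is a firmly nonexpansive mapping on the whole space with fixed point set $MEP(F,\psi)$. This holds under the standard hypotheses (see [8] and [12, Lemma 2.1]), and it is all we need from the data.

**Lemma 2.1** (Kirszbraun–Valentine [15]). *A nonexpansive mapping from a subset of a Hilbert space $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$. Consequently, if $\mu>0$, a set of pairs $(y,w)$ satisfying $\langle y-y',w-w'\rangle\ge\mu\|w-w'\|^2$ lies in the graph of a $\mu$-ism mapping on $\mathcal H$.*

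The second statement follows by extending $y\mapsto y-2\mu w$.

**Lemma 2.2** (Minimax theorem [9]). *Let $\mathcal P$ be a nonempty compact convex subset of a Hausdorff topological vector space and $\mathcal Q$ a nonempty convex set. If $\phi:\mathcal P\times\mathcal Q\to\mathbb R$ is affine in each variable and upper semicontinuous in the first, then $\inf_{\mathcal Q}\sup_{\mathcal P}\phi=\sup_{\mathcal P}\inf_{\mathcal Q}\phi$.*

**Lemma 2.3** ([3, Proposition 2.1 and Theorem 2.4]). *Let $\mu>0$, and consider a nonempty set of triples $(y,w,t)\in\mathcal H\times\mathcal H\times\mathbb R$. There is a convex $\Phi:\mathcal H\to\mathbb R$ with $1/\mu$-Lipschitz gradient such that $\Phi(y)=t$ and $\nabla\Phi(y)=w$ for every triple if and only if any two triples satisfy*
$$t'\ge t+\langle w,y'-y\rangle+\tfrac\mu2\|w-w'\|^2.\tag{2.1}$$

Adding two copies of (2.1) shows that $\nabla\Phi$ is $\mu$-ism. The next lemma is standard.

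**Lemma 2.4.** *Let $D_j:H_j\to H_j$ be $1$-ism, $\omega_j>0$ and $0<\sum_j\omega_j\|A_j\|^2\le L$. Then $E=\sum_j\omega_jA_j^*D_jA_j$ is $1/L$-ism. If the mappings $D_jA_j$ have a common zero, their common zeros are exactly the zeros of $E$.*

*Proof.* Put $d_j=D_jA_jx-D_jA_jx'$. By the Cauchy–Schwarz inequality,
$$\|Ex-Ex'\|^2\le L\sum_j\omega_j\|d_j\|^2\le L\langle x-x',Ex-Ex'\rangle.$$
For the second assertion, let $x'$ be a common zero. □

## 3. Main Result

**Theorem 3.1.** *There is a monotone, locally Lipschitz mapping $B:\ell^2\to\ell^2$ such that the bifunction $G(y,y')=\langle By,y'-y\rangle$ satisfies (A1)–(A4) and its resolvent $T=T_1^{G,0}$ has the following property.*

*Let $H$ be a separable Hilbert space, $C\subset H$ nonempty and bounded, $E:C\to H$ a $\nu$-ism mapping and $\gamma>1/\nu$. Then there are a linear isometry $V:H\to\ell^2$ and $b\in\ell^2$ such that, for all $x\in C$,*
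$$Ex=\gamma V^*(I-T)(Vx+b),\qquad\text{and}\qquad Ex=0\iff Vx+b\in EP(G).\tag{3.1}$$

We apply this theorem to (1.2) under the following assumptions.

**Assumption 3.1.**

1. $H\neq\{0\}$ is separable, the pairs $(F_j,\psi_j)$ are regular, and $\Gamma\ne\emptyset$.
2. The numbers $\theta_{j,n},\gamma_{j,n},r_n$ are positive, and $L:=\sup_n\sum_j\theta_{j,n}\gamma_{j,n}\|A_j\|^2<\infty$.

**Algorithm 3.1.** Halpern Method With One Output Set and the Universal Resolvent.
$$\begin{cases}u_n=x_n-\gamma V^*(I-T)(Vx_n+b_n),\\ y_n=\beta_0u_n+\sum_{i=1}^m\beta_iz_n^i,\qquad z_n^i\in S_iu_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases}\tag{3.2}$$

**Theorem 3.2.** *Let Assumption 3.1 hold, let $C\subset H$ be nonempty and bounded, and let $\gamma>L$. There are a linear isometry $V:H\to\ell^2$ and vectors $b_n$ such that, for all $n$ and all $x\in C$,*
$$E_nx=\gamma V^*(I-T)(Vx+b_n),\qquad\text{and}\qquad x\in\Gamma\iff Vx+b_n\in EP(G).$$
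*Thus a sequence in $C$ is generated by (1.2) if and only if it is generated by (3.2). If $\theta_{j,n},\gamma_{j,n},r_n$ do not depend on $n$, one can take $b_n$ constant.*

**Remark 3.1.** The step sizes of [12] give $L\le1$. Suppose also that $S_ip=\{p\}$ for all $i$ and some $p\in\Gamma$, and that $\beta_0$ is at least every pseudo-contractivity constant. Then the boundedness estimate in [12] keeps $x_n$ in the ball of radius $\max\{\|u-p\|,\|x_1-p\|\}$ about $p$. Taking this ball as $C$ covers all selections $z_n^i$ at once. We do not use the convergence theorem of [12].

We begin with a gluing lemma. Let $\Sigma$ be a compact metric space, $Y=\mathbb B\times\mathbb B\times\Sigma$ and $\varepsilon>0$. Let $\Theta:\Sigma\times\Sigma\times\mathbb R^2\to\mathbb R$ be lower semicontinuous. Assume that, for all $s,s'$:

- $(\xi,\eta)\mapsto\Theta(s,s',\xi,\eta)$ is concave and $1$-Lipschitz for the norm $|\xi|+|\eta|$;
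- $\Theta(s,s',0,0)\ge-\varepsilon$.

For $z=(p,q,s)$ and $z'=(p',q',s')$ in $Y$ and a bounded linear operator $R$ on $X$, put
$$\Theta_R(z,z')=\Theta\big(s,s',\langle Rp,q'\rangle,\langle Rq,p'\rangle\big).$$
A nonempty compact set $Z\subset Y$ is *admissible* if $\Theta_I\ge0$ on $Z\times Z$.

**Lemma 3.1.** *One can assign to every admissible $Z$ a linear isometry $V_Z:X\to X$ and a unit vector $c_Z\in X$ so that*
$$\Theta\big(s,s',\langle V_Zp,V_{Z'}q'\rangle,\langle V_Zq,V_{Z'}p'\rangle\big)\ge-\varepsilon\big(1-\langle c_Z,c_{Z'}\rangle\big)\tag{3.3}$$
*whenever $Z,Z'$ are admissible, $z\in Z$ and $z'\in Z'$.*

*Proof.* Let $\mathcal O$ be the family of finite unions of members of a fixed countable base of $Y$.

**Step 1.** Let $Z$ be admissible, $i_0\in\mathbb N$ and $\sigma>0$. We find a rational convex combination $R$ of the $P_i$, $i\ge i_0$, and $O\in\mathcal O$ with
$$Z\subset O,\qquad\Theta_R>-\sigma\ \text{ on }O\times O.\tag{3.4}$$

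If $R$ has finite rank, $\Theta_R$ is lower semicontinuous on $Y\times Y$. So $h_i=\max\{-\Theta_{P_i},0\}$ is upper semicontinuous. On $Z\times Z$, admissibility gives
$$0\le h_i(z,z')\le|\langle(I-P_i)p,q'\rangle|+|\langle(I-P_i)q,p'\rangle|\le2,$$
and hence $h_i\to0$ pointwise. By dominated convergence, $\int h_i\,d\pi\to0$ for every Borel probability measure $\pi$ on $Z\times Z$.

Apply Lemma 2.2 to $\phi(\pi,\lambda)=\int\sum_i\lambda_ih_i\,d\pi$. Here the measures carry the weak* topology, and $\lambda$ ranges over the finitely supported probability vectors on $\{i\ge i_0\}$. The minimax value is $0$, so some $\lambda$ satisfies $\sup_{Z\times Z}\sum_i\lambda_ih_i<\sigma$. Since $0\le h_i\le2$, we may take $\lambda$ rational.

Put $R=\sum_i\lambda_iP_i$. By concavity, the open set $\{\Theta_R>-\sigma\}$ contains $Z\times Z$. By compactness it contains $O\times O$ for some $O\in\mathcal O$ with $Z\subset O$.

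**Step 2.** We define $V_Z$ and $c_Z$. Choose successively integers $i_1<i_2<\cdots$ and pairs $(R_l,O_l)$ satisfying (3.4) with $\sigma=\varepsilon2^{-l}$, where $R_l$ involves only the $P_i$ with $i_l\le i<i_{l+1}$. Then
$$0=:R_0\le R_1\le R_2\le\cdots,\qquad R_l\to I\ \text{ strongly}.$$

Let $\mathcal T$ be the countable set of all nonempty finite sequences of pairs $(R,O)$, where $R$ is a rational convex combination of the $P_i$ and $O\in\mathcal O$. Put $t_l=((R_1,O_1),\dots,(R_l,O_l))\in\mathcal T$ and
$$V_Zx=\sum_{l\ge1}(R_l-R_{l-1})^{1/2}x\otimes e_{t_l}\in X\otimes\ell^2(\mathcal T),\qquad c_Z=\sum_{l\ge1}2^{-l/2}e_{t_l}\in\ell^2(\mathcal T).$$
Then $V_Z$ is an isometry and $\|c_Z\|=1$. The two target spaces are separable and independent of $Z$, so we identify each with $X$.

**Step 3.** We verify (3.3). Suppose the sequences of pairs chosen for $Z$ and $Z'$ have a longest common initial segment of length $l<\infty$. Then
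$$V_{Z'}^*V_Z=R_l,\qquad1-\langle c_Z,c_{Z'}\rangle=2^{-l}.$$
For $l\ge1$, both sets lie in $O_l$, and (3.3) follows from (3.4). For $l=0$, it is the assumption on $\Theta(s,s',0,0)$.

If the two sequences coincide, then $V_Z=V_{Z'}$, $c_Z=c_{Z'}$ and $\Theta_I(z,z')=\lim_l\Theta_{R_l}(z,z')\ge0$. □

From now on, $V,c$ and $V',c'$ denote the isometries and unit vectors assigned to two objects, and
$$\delta=1-\langle c,c'\rangle=\tfrac12\|c-c'\|^2.$$

**Lemma 3.2.** *One can assign to every nonempty monotone set $M\subset\mathbb B\times\mathbb B$ a linear isometry $V:X\to X$ and a unit vector $c\in X$ so that, for any two such sets and all $(p,v)\in M$, $(p',v')\in M'$,*
$$\langle Vp-V'p',Vv-V'v'\rangle\ge-(\|v\|+\|v'\|)\,\delta.\tag{3.5}$$

*Proof.* Take $\varepsilon=1$, $\Sigma=[-1,1]\times[0,1]$ with points $s=(a,\rho)$, and
$$\Theta(s,s',\xi,\eta)=\min\{\tau(a-\eta)+(1-\tau)(a'-\xi):\ \tau\in[0,1],\ \tau(\rho+\rho')=\rho\}.$$
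The constraint is closed and $\tau$ ranges over a compact set, so $\Theta$ is lower semicontinuous. The other hypotheses of Lemma 3.1 are immediate.

For $(p,v)\in M$ put $\rho=\|v\|$, $q=v/\rho$ (with $q=0$ if $v=0$) and $a=\langle p,q\rangle$. Let $Z_0\subset Y$ be the set of the resulting points $(p,q,(a,\rho))$, and let $Z$ be its closure. Write $g(z,z')=a-\langle q,p'\rangle$. Monotonicity of $M$ says that
$$\rho\,g(z,z')+\rho'g(z',z)\ge0\tag{3.6}$$
on $Z_0\times Z_0$. The left side is separately continuous, so taking closures in one variable at a time gives (3.6) on $Z\times Z$. Hence $\Theta_I(z,z')\ge0$ when $\rho+\rho'>0$.

Now fix $z'\in Z$ with $\rho'=0$. For $z\in Z_0$ we have $g(z,z')\ge0$: this follows from (3.6) if $\rho>0$, and $g(z,z')=0$ if $\rho=0$. By continuity it holds for all $z\in Z$. So, when $\rho=\rho'=0$,
$$\Theta_I(z,z')=\min\{g(z,z'),g(z',z)\}\ge0.$$
Thus $Z$ is admissible. Assign $V_Z,c_Z$ to $M$. Multiplying (3.3) by $\rho+\rho'$ gives (3.5). □

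*Proof of Theorem 3.1.* For $k\in\mathbb N$ put
$$\kappa=k^{-1/2},\qquad\mu=1+\kappa^2\in(1,2],\qquad\Lambda=(k+2)/\kappa.\tag{3.7}$$
Let $\mathcal E_k$ be the set of all $\mu^2$-ism mappings $E$ from nonempty subsets of $X$ into $X$ that satisfy $\|Ex\|\le k$ and $\|x-\mu^2Ex\|\le k$ on their domains.

**Step 1.** We place all of $\mathcal E_k$ inside one $\mu$-ism mapping. For $E\in\mathcal E_k$, the pairs $\big((x-\mu^2Ex)/k,\ Ex/k\big)$ form a monotone subset of $\mathbb B\times\mathbb B$. Let $V,c$ be assigned to it by Lemma 3.2.

For $E,E'\in\mathcal E_k$ write $v=Ex$, $v'=E'x'$ and $\Delta=\|Vv-V'v'\|$. Then (3.5) reads
$$\langle Vx-V'x',Vv-V'v'\rangle\ge\mu^2\Delta^2-k(\|v\|+\|v'\|)\delta.$$
Define points of $X\oplus X$ by
$$y=(Vx,\ \Lambda c),\qquad w=(Vv,\ \kappa\|v\|c).\tag{3.8}$$
The second components contribute $(k+2)(\|v\|+\|v'\|)\delta$ to $\langle y-y',w-w'\rangle$. Therefore
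$$\langle y-y',w-w'\rangle\ge\mu^2\Delta^2+2(\|v\|+\|v'\|)\delta.$$
On the other hand, $\big|\|v\|-\|v'\|\big|\le\Delta$ and $\kappa^2\max\{\|v\|,\|v'\|\}\le1$, so
$$\begin{aligned}\|w-w'\|^2&=\Delta^2+\kappa^2(\|v\|-\|v'\|)^2+2\kappa^2\|v\|\|v'\|\delta\\&\le\mu\Delta^2+2\min\{\|v\|,\|v'\|\}\,\delta.\end{aligned}\tag{3.9}$$
Since $\mu\le2$, we conclude that $\langle y-y',w-w'\rangle\ge\mu\|w-w'\|^2$.

This inequality persists when we add the pairs $(y_0,0)$ with $\|y_0\|\le1$. Indeed, $\|w\|^2=\mu\|v\|^2$, so $\|w\|\le2\|v\|$ and
$$\langle y-y_0,w\rangle\ge\langle x,v\rangle+k\|v\|\ge\mu^2\|v\|^2=\mu\|w\|^2.\tag{3.10}$$
By Lemma 2.1 there is a $\mu$-ism mapping $D_k$ on $X\oplus X$ that vanishes on the unit ball and satisfies $D_ky=w$ for all pairs (3.8).

**Step 2.** We construct $B$. Since $D_k$ is a contraction, $T_k=I-D_k$ is a bijection with Lipschitz inverse. The mapping $B_k=T_k^{-1}-I$ is Lipschitz and vanishes on the unit ball. It is monotone, because $B_kT_k=D_k$ and
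$$\langle T_ky-T_ky',D_ky-D_ky'\rangle\ge(\mu-1)\|D_ky-D_ky'\|^2.$$

Identify $\ell^2$ with the Hilbert sum $\bigoplus_k(X\oplus X)$, with inclusions $\iota_k$, and put $B(y_k)_k=(B_ky_k)_k$. Within distance $1/2$ of a point $(y_k)_k$, only the finitely many indices with $\|y_k\|>1/2$ contribute. So $B$ is well defined, monotone and locally Lipschitz, and $G$ satisfies (A1)–(A4).

The inequality defining $t=Ty$ is equivalent to $t+Bt=y$. Hence $T(y_k)_k=(T_ky_k)_k$ and $EP(G)=B^{-1}(0)=Fix(T)$.

**Step 3.** We prove (3.1). The mapping $E/\gamma$ is bounded and $\gamma\nu$-ism with $\gamma\nu>1$. It therefore belongs to $\mathcal E_k$ for large $k$. Let $V_0,c$ be assigned to it in Step 1, and set
$$Vx=\iota_k(V_0x,0)\quad(x\in H),\qquad b=\iota_k(0,\Lambda c).$$
For $x\in C$,
$$\gamma(I-T)(Vx+b)=\iota_k\big(V_0Ex,\ \kappa\|Ex\|c\big).$$
Applying $V^*$ gives $Ex$, and the right side vanishes exactly when $Ex=0$. □

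*Proof of Theorem 3.2.* By Lemma 2.4, each $E_n$ is $\nu$-ism with $\nu=1/L$, and its zero set is $\Gamma$. If $E_n$ does not depend on $n$, Theorem 3.1 applies directly.

In general, $\varrho=\sup\{\|E_nx\|:x\in C,\ n\in\mathbb N\}$ is finite, because the $E_n$ are $L$-Lipschitz and have a common zero. Choose $\kappa,\Lambda>0$ with
$$\tilde\nu:=\frac{\nu}{1+\kappa^2}>\frac1\gamma,\qquad\Lambda\kappa\ge\operatorname{diam}C+2\nu\varrho.$$
On the bounded set $C\times\{\Lambda e_n:n\in\mathbb N\}\subset H\oplus X$ define
$$\tilde E(x,\Lambda e_n)=(E_nx,\ \kappa\|E_nx\|e_n).$$

We check that $\tilde E$ is $\tilde\nu$-ism. Take $\tilde x=(x,\Lambda e_n)$ and $\tilde x'=(x',\Lambda e_{n'})$, and put $v=E_nx$, $v'=E_{n'}x'$. If $n=n'$, the required inequality follows from $\|\tilde E\tilde x-\tilde E\tilde x'\|^2\le(1+\kappa^2)\|v-v'\|^2$. If $n\ne n'$, then
$$\begin{aligned}\langle\tilde x-\tilde x',\tilde E\tilde x-\tilde E\tilde x'\rangle&\ge(\Lambda\kappa-\operatorname{diam}C)(\|v\|+\|v'\|)\\&\ge\nu(\|v\|+\|v'\|)^2\ge\tilde\nu\|\tilde E\tilde x-\tilde E\tilde x'\|^2.\end{aligned}$$

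Let $\tilde V,\tilde b$ be given by Theorem 3.1 for $\tilde E$. Put $Vx=\tilde V(x,0)$ and $b_n=\tilde V(0,\Lambda e_n)+\tilde b$. Since $V^*$ is the first component of $\tilde V^*$, both assertions follow from (3.1). □

We now show that the restrictions are necessary, even if arbitrary bounded transfer operators are allowed. Let $T$ be any firmly nonexpansive mapping on a separable Hilbert space $\mathcal H$, and put $D=I-T$. A *representation* of $E:C\to H$ is a triple $(\gamma,A,b)$, with $\gamma>0$, $A:H\to\mathcal H$ bounded linear and $b\in\mathcal H$, such that $E=\gamma A^*D(A\cdot+b)$ on $C$.

**Theorem 3.3.** *For every such $T$, and in each case below, there is a $1$-ism mapping $E:C\to H$ with $E0=0$ that has the stated property.*

1. *$C$ is the closed unit disc of $H=\mathbb R^2$, and $E$ has no representation with $\gamma\|A\|^2\le1$ and $b\in Fix(T)$.*
2. *$C=H=\mathbb R$, and $E$ has no representation.*
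3. *$C=[-1,1]\subset H=\mathbb R$, and $E$ has no representation with $b=0$.*
4. *Provided $\dim\mathcal H<\infty$: $C=[-1,1]\subset H=\mathbb R$, and $E$ has no representation.*

*Proof.* (1) For $\varphi\in(0,\pi)$ let $R_\varphi$ be the rotation through $\varphi$, and put $E_\varphi=(I-R_\varphi)/2$. Then $\langle x,E_\varphi x\rangle=\|E_\varphi x\|^2$. Suppose $(\gamma,A_\varphi,b_\varphi)$ is a representation of the stated kind, and put $w=D(A_\varphi x+b_\varphi)$. As $Db_\varphi=0$,
$$\|w\|^2\le\langle A_\varphi x,w\rangle=\gamma^{-1}\|E_\varphi x\|^2.$$
Hence
$$\|w-A_\varphi E_\varphi x\|^2=\|w\|^2-2\gamma^{-1}\|E_\varphi x\|^2+\|A_\varphi E_\varphi x\|^2\le0.$$
So the nonexpansive mapping $I-2D$ sends $A_\varphi x+b_\varphi$ to $A_\varphi R_\varphi x+b_\varphi$. The orbit of $y_\varphi=A_\varphi e_1+b_\varphi$ is
$$y_{\varphi,n}=b_\varphi+\cos(n\varphi)A_\varphi e_1+\sin(n\varphi)A_\varphi e_2.$$

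If $\varphi'\ne\varphi$ is another such angle, the Cesàro means of $2\cos(n\varphi)(y_{\varphi,n}-y_{\varphi',n})$ converge to $A_\varphi e_1$. Thus $\|A_\varphi e_1\|\le2\|y_\varphi-y_{\varphi'}\|$. Also $A_\varphi e_1\ne0$, since $E_\varphi e_1\ne E_\varphi0$. The open balls with centres $y_\varphi$ and radii $\|A_\varphi e_1\|/4$ are therefore pairwise disjoint. By separability, only countably many angles occur.

(2) For $\sigma\subset\mathbb Z$ put
$$E_\sigma(x)=\frac x2+\frac12\sum_{k\in\sigma}\operatorname{dist}\big(x,\ \mathbb R\setminus[2^k,2^{k+1}]\big).\tag{3.11}$$
This function is nondecreasing and $1$-Lipschitz, hence $1$-ism. If $k$ lies in exactly one of $\sigma,\sigma'$, then
$$|E_\sigma(x)-E_{\sigma'}(x)|=x/6\qquad\text{at }x=3\cdot2^{k-1}.\tag{3.12}$$

A represented function has the form $E(x)=\gamma\langle a,D(xa+b)\rangle$. It depends continuously on $(\gamma,a,b)$ in the seminorm $\sup_{x\ge1}|E(x)|/x$, so these functions form a separable family. By (3.12), that family cannot contain all $E_\sigma$ with $\sigma\subset\mathbb N$.

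(3) If $b=0$, then $E(x)-E(0)=\gamma\langle a,D(xa)-D0\rangle$. This depends continuously on $(\gamma,a)$ in the seminorm $\sup_{0<x\le1}|E(x)-E(0)|/x$. Argue as in (2), using sets $\sigma$ of negative integers.

(4) Let $n>2\dim\mathcal H+1$. The mapping $(\gamma,a,b)\mapsto(E(i/n))_{i=1}^n$ is locally Lipschitz, so its image in $\mathbb R^n$ has measure zero. The corresponding vectors for all nondecreasing $1$-Lipschitz functions vanishing at $0$ form a set with nonempty interior. □

**Remark 3.2.** These counterexamples come from equilibrium problems. We have $E_\varphi=I-T_1^{F,0}$ for $F(x,y)=-\tan(\varphi/2)\langle R_{\pi/2}x,y-x\rangle$, and every $1$-ism mapping on $\mathbb R$ is the identity minus a proximal mapping. Part (1) shows that no resolvent on a separable space satisfies Theorem 3.1 with $\gamma=1/\nu$.

## 4. Applications

Throughout this section, $H$ is an arbitrary separable Hilbert space and $C\subset H$ is an arbitrary nonempty bounded set. The universal objects do not depend on $H$ or $C$.

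### 4.1. Application to the split convex minimization problem

When all $F_j$ vanish, each $E_n$ in (1.2) is the gradient of a weighted sum of Moreau envelopes composed with the $A_j$. For parameters independent of $n$, the next theorem shows that the universal problem can itself be a minimization problem. We write $J_1^\Psi$ for the proximal mapping of $\Psi$.

**Theorem 4.1.** *There is a continuously differentiable convex function $\Psi:\ell^2\to\mathbb R$ with the following property. Let $f:H\to\mathbb R$ be convex, have an $L$-Lipschitz gradient and attain its minimum, and let $\gamma>L$. Then there are a linear isometry $V:H\to\ell^2$ and $b\in\ell^2$ such that, for all $x$ in the bounded set $C$,*
$$\nabla f(x)=\gamma V^*(I-J_1^\Psi)(Vx+b),\qquad x\in\operatorname{argmin}f\iff Vx+b\in\operatorname{argmin}\Psi.$$

Call $M\subset\mathbb B\times\mathbb B\times\mathbb R$ a *convex jet* if it contains $(0,0,0)$ and any two of its elements $(p,v,h)$, $(p',v',h')$ satisfy $h'\ge h+\langle v,p'-p\rangle$.

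**Lemma 4.1.** *One can assign to every convex jet a linear isometry $V:X\to X$ and a unit vector $c\in X$ so that, for any two convex jets and all $(p,v,h)\in M$, $(p',v',h')\in M'$,*
$$h'\ge h+\langle Vv,V'p'-Vp\rangle-\|v\|\delta.\tag{4.1}$$

*Proof.* Comparison with $(0,0,0)$ gives $0\le h\le\langle v,p\rangle$. Put $\rho=\|v\|$, $q=v/\rho$ and $a=\langle q,p\rangle-h/\rho$, with $q=0$ and $a=0$ if $v=0$. Then $s=(a,\rho,h)\in\Sigma:=[0,1]^3$. Define $Z_0$, $Z$ and $g$ from these points as in Lemma 3.2. Take $\varepsilon=1$ and
$$\Theta(s,s',\xi,\eta)=a-\eta+\omega(h',\rho),\qquad\omega(h',\rho)=\min\{1,h'/\rho\},$$
where $\omega(0,0)=0$ and $\omega(h',0)=1$ for $h'>0$. This function is lower semicontinuous and satisfies the other hypotheses of Lemma 3.1.

The inequality $h'+\rho g(z,z')\ge0$ holds on $Z_0\times Z_0$, and hence on $Z\times Z$ by separate continuity. Also $g\ge-1$. These facts give $\Theta_I\ge0$ unless $h'=\rho=0$. If $h'=0$, then $g(z,z')\ge0$ for $z\in Z_0$, and by continuity for $z\in Z$. So $Z$ is admissible. Multiply (3.3) by $\rho$ and use $\rho\,\omega(h',\rho)\le h'$ to obtain (4.1). □

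*Proof of Theorem 4.1.* Fix $k$ and use the constants (3.7). Consider all convex $f:X\to\mathbb R$ with $\mu^{-2}$-Lipschitz gradient and $f(0)=0=\min f$. For $\|x\|\le k$ put
$$t=f(x),\qquad v=\nabla f(x),\qquad p=x-\mu^2v,\qquad h=t-\tfrac{\mu^2}2\|v\|^2.$$
Since $\nabla f$ is $\mu^2$-ism and vanishes at $0$, we have $\|p\|,\|v\|\le k$. Expanding gives the identity
$$h'-h-\langle v,p'-p\rangle=t'-t-\langle v,x'-x\rangle-\tfrac{\mu^2}2\|v-v'\|^2.\tag{4.2}$$
By Lemma 2.3, the triples $(p/k,v/k,h/k^2)$ of one function form a convex jet. Take $V,c$ from Lemma 4.1 and define $y,w$ by (3.8).

For two such functions, apply (4.1) and the identity (4.2) to the vectors $Vx,Vv,V'x',V'v'$. Together with (3.9), this gives
$$t'-t-\langle w,y'-y\rangle\ge\tfrac{\mu^2}2\Delta^2-k\|v\|\delta+(k+2)\|v\|\delta\ge\tfrac\mu2\|w-w'\|^2.$$
Comparing $x$ with the minimizer $0$ in Lemma 2.3, and using the first inequality of (3.10), we also get
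$$t\ge\tfrac\mu2\|w\|^2,\qquad t+\tfrac\mu2\|w\|^2\le\langle x,v\rangle\le\langle y-y_0,w\rangle\qquad(\|y_0\|\le1).$$
So the triples $(y,w,t)$ and $(y_0,0,0)$ together satisfy (2.1). Let $\Phi_k$ be the convex function given by Lemma 2.3.

The mapping $D_k=\nabla\Phi_k$ is $\mu$-ism and vanishes on the unit ball, so Step 2 of the proof of Theorem 3.1 applies to it. Now $T_k$ is the gradient of the strongly convex function $g_k=\frac12\|\cdot\|^2-\Phi_k$. Hence $B_k=\nabla\Psi_k$, where $\Psi_k=g_k^*-\frac12\|\cdot\|^2$. The function $\Psi_k$ vanishes on the unit ball, and it is convex because $B_k$ is monotone. The locally finite sum $\Psi((y_k)_k)=\sum_k\Psi_k(y_k)$ satisfies $\nabla\Psi=B$ and $J_1^\Psi=T$.

Finally, given $f$ as in the statement, translate a minimizer to $0$, subtract the minimum, divide by $\gamma$ and compose with the projection of $X$ onto $H$. For large $k$, the resulting function is among those considered above and the translated set $C$ lies in $k\mathbb B$. Conclude as in Step 3 of the proof of Theorem 3.1, absorbing the translation into $b$. □

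### 4.2. Application to the split feasibility problem

The CQ method [5] uses an output set $K$ only through $I-P_K$. On bounded sets, one output set can replace all others.

**Theorem 4.2.** *There is a closed convex set $Q\subset\ell^2$ with the following property. For every nonempty closed convex $K\subset H$ and every sufficiently large integer $k$ (depending on $K$ and $C$), there are a linear isometry $V:H\to\ell^2$ and $b\in\ell^2$ such that, for all $x$ in the bounded set $C$,*
$$x-P_Kx=\big(1+\tfrac1k\big)V^*(I-P_Q)(Vx+b),\qquad d(x,K)^2=\big(1+\tfrac1k\big)\,d(Vx+b,Q)^2.$$

*Proof.* Fix $k$ and use (3.7). Consider all closed convex $K\subset X$ containing $0$. For $\|x\|\le k$ put $p=P_Kx$ and $v=x-p$. The triples $(p/k,v/k,0)$ form a convex jet, so Lemma 4.1 gives
$$\langle Vv,V'p'\rangle\le\langle v,p\rangle+k\|v\|\delta.$$
With $y,w$ as in (3.8), put
$$\zeta=y-\frac w\mu=\Big(Vp+\frac{\kappa^2}\mu Vv,\ \Big(\Lambda-\frac\kappa\mu\|v\|\Big)c\Big).$$
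Then $\langle w,\zeta\rangle=\langle v,p\rangle+(k+2)\|v\|\ge0$. For any other such point $\zeta'$, the bound $\kappa^2\|v'\|\le1$ yields
$$\begin{aligned}\langle w,\zeta'\rangle&\le\langle Vv,V'p'\rangle+\frac{\kappa^2}\mu\|v\|\|v'\|+\|v\|\Big(k+2-\frac{\kappa^2}\mu\|v'\|\Big)(1-\delta)\\&\le\langle Vv,V'p'\rangle+(k+2)\|v\|-(k+1)\|v\|\delta\\&\le\langle w,\zeta\rangle.\end{aligned}$$

Let $Q_k$ be the closed convex hull of $0$ and all the points $\zeta$. The inequalities above show that $P_{Q_k}y=\zeta$. Thus $y-P_{Q_k}y=w/\mu$, and this vector has squared norm $\|v\|^2/\mu$.

Put $Q=\{(y_k)_k\in\bigoplus_k(X\oplus X):y_k\in Q_k\text{ for all }k\}$. Since each $Q_k$ contains $0$, the projection $P_Q$ acts coordinatewise. Translate a point of the given set $K$ to $0$, and choose $V,b$ as in Step 3 of the proof of Theorem 3.1. □

### 4.3. Application to nonexpansive mappings

**Theorem 4.3.** *There is a nonexpansive mapping $U:\ell^2\to\ell^2$ with the following property. For every nonexpansive $S:C\to H$ on the bounded set $C$ and every $\epsilon>0$, there are an affine isometry $W:H\to\ell^2$ and $d\in\ell^2$ with*
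$$W(Sx)=U(Wx)+d\quad(x\in C),\qquad\|d\|<\inf_{x\in C}\|x-Sx\|+\epsilon.$$
*No nonexpansive mapping on a separable Hilbert space has this property with $d=0$ for all nonexpansive self-mappings of $[-1,1]$.*

The infimum is zero when $S$ is a self-mapping of a bounded closed convex set. Every such $S$ is therefore isometrically conjugate to a restriction of an arbitrarily small translate of $U$.

*Proof.* Fix $k$. Apply Lemma 3.1 with $\Sigma=[0,1]$, $\Theta=s+s'-\xi-\eta$ and $\varepsilon=1/(2k^4)$. Consider all nonexpansive mappings $S$ into $X$ whose domain lies in $k\mathbb B$ and contains $0$, with $S0=0$. Put
$$p=\frac{x+Sx}{2k},\qquad q=\frac{x-Sx}{2k},\qquad s=\langle p,q\rangle.$$
For two points arising from the same $S$, we have $\Theta_I=\langle p-p',q-q'\rangle\ge0$. By separate continuity, the closure of the set of these points is admissible. Inequality (3.3) becomes
$$\|VSx-V'S'x'\|^2\le\|Vx-V'x'\|^2+k^{-2}\|c-c'\|^2.$$
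So the rule $(Vx,c/k)\mapsto(VSx,0)$, together with $0\mapsto0$, is well defined and nonexpansive. Extend it to $U_k$ on $X\oplus X$ by Lemma 2.1, and put $U=\bigoplus_kU_k$.

Given $S:C\to H$ and $x_0\in C$, apply this construction to $S(\cdot+x_0)-Sx_0$ with $k$ large. The required identity holds with
$$Wx=\iota_k\big(V(x-x_0),\ c/k\big),\qquad d=\iota_k\big(V(Sx_0-x_0),\ c/k\big).$$
Since $\|d\|\le\|x_0-Sx_0\|+1/k$, suitable $x_0$ and $k$ give the bound.

For the last assertion, use the functions $E_\sigma$ of (3.11), with $\sigma$ a set of negative integers. They are nonexpansive self-mappings of $[-1,1]$, and $\frac12\le E_\sigma(x)/x\le\frac23$ for $x\ne0$. Suppose a nonexpansive $U$ satisfies
$$U(b+xa)=b+E_\sigma(x)a,\qquad U(b'+xa')=b'+E_{\sigma'}(x)a'\qquad(|x|\le1),$$
where $\sigma\ne\sigma'$ and $a,a'$ are unit vectors. Comparison with the fixed point $b'$ gives
$$2\big(x-E_\sigma(x)\big)\langle b-b',a\rangle\ge-x^2.$$
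Dividing by $|x|$ and letting $x\to0$ from both sides shows that $b-b'\perp a$. Likewise $b-b'\perp a'$. Nonexpansiveness now yields, for $0<x\le1$,
$$|E_\sigma(x)-E_{\sigma'}(x)|\le\|E_\sigma(x)a-E_{\sigma'}(x)a'\|\le x\|a-a'\|.$$
By (3.12), $\|a-a'\|\ge1/6$. In a separable space this is possible for only countably many $\sigma$. □

## 5. Conclusion

On bounded subsets of separable Hilbert spaces, one fixed resolvent reproduces the solutions and the Halpern iterates of every consistent split mixed equilibrium problem with multiple output sets and regular data. All dependence on the bifunctions and transfer operators is carried by a linear isometry, translations and a step size. The multi-valued mappings $S_i$ are left unchanged. Theorem 3.3 shows that the strict step size bound, the boundedness, the translation and the infinite-dimensional output space cannot be dispensed with. The universal objects are obtained from compactness and extension arguments, and we claim no computational saving from them.
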